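# The Price of Width in Untrained Graph Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** An untrained graph decoder denoises a signal by fitting it with gradient descent and stopping early. Its existing guarantee requires a very large number of channels. We ask whether this width is harmless once the stopping time is chosen optimally, and show that it is not. Consider a stochastic block model with $N$ nodes, $K$ communities and degrees of order $d=N^\beta$, $1/2\le\beta<1$, and a signal that is bandlimited or constant on communities. In the lazy regime, the best squared error of the two-layer decoder with $F$ channels is
$$\min\{1+F/\sqrt d,\ (N/d)^{(K-1)/(2K-1)}\}$$
up to logarithmic factors. A narrow decoder therefore beats its own infinite-width limit by a power of $N$, although neither learns any features. The loss is caused by a vanishing fraction of the channels. Deleting them at initialization restores the parametric rate.

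**Index Terms.** Graph decoder, graph signal denoising, early stopping, neural tangent kernel, overparametrization.

## I. Introduction

A neural network can remove noise from a signal without ever seeing a training set. Its weights are fitted to the single noisy observation, and the architecture determines which part of that observation is reproduced. One way to keep the noise out is to use few parameters [1]. Another is to use many and to stop the optimization early [2], [3].

Both strategies have been applied to signals on graphs. The graph decoder (GDec), which upsamples from a few clusters to the whole graph, first appeared as an underparametrized network [4]. Rey, Segarra, Heckel and Marques [5] then made it overparametrized and proved a denoising bound on stochastic block models (SBMs). They show that the $K$ leading eigenvectors of the expected squared Jacobian approach those of the graph. This suggests that a wide decoder, stopped at the right time, fits the signal and about $K$ components of the noise. If so, nothing would be lost by adding channels.

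The goal of this work is to find out whether that is the case. The difficulty comes from the neighbor averaging in the upsampling operator. Averaging spreads each community into a small cloud of points, and a few ReLU hyperplanes pass through that cloud. While the network fits the signal, these channels write steps into it. Steps near the edge of the cloud involve few nodes and are erased slowly. By the time they are negligible, the network has fitted polynomially many components of the noise.

**Contributions and outline.** (i) We determine the optimally stopped risk of the two-layer GDec as a function of its width, up to logarithmic factors, for degrees $N^\beta$ with $\beta\ge1/2$. A polynomial lower bound holds for every $\beta\in(0,1)$. (ii) We describe the Jacobian spectrum beyond its $K$ leading eigenvalues. (iii) We show that narrow or pruned decoders need no early stopping. Sec. II introduces the model and Sec. III defines the risk. Sec. IV states the results, Sec. V presents the lemmas behind them, and Sec. VI concludes. Proofs are in the appendices.

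### A. Related works

The closest result is the upper bound of [5, Th. 2], which builds on [3]. For the circulant convolutions of [3], the Jacobian eigenvectors are exactly the Fourier modes, and wide networks attain the parametric rate when the spectrum has a large gap. Later analyses of untrained networks also give guarantees at sufficiently large width [6], [7]. We know of no lower bound for the GDec.

In random feature regression, enough features are known to match the rate of the limiting kernel [8], [9]. Under a Gaussian universality ansatz, the optimally regularized test risk even decreases with the number of features [10]. Separations between networks and kernels, such as [11], rely on feature learning. In our denoising problem there is no feature learning, yet the optimally regularized risk grows polynomially with the width.

Several of our tools are borrowed. Mirrored initialization and lazy training are discussed in [12]. Comparing a kernel with its finite-width version through leverage scores follows [9], [13]. Our eigenvalue lower bound adapts an energy argument from discrepancy theory [14], and the resulting exponent is the one known for uniform data on a sphere [15]. Radon transforms were used to study ReLU networks in [16]. The main new step is the lower bound on the bias in Lemma 3.

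## II. Graph decoders on block models

Positive constants $c,C$ depend only on the fixed parameters $K,\Omega,\beta,\gamma,\sigma$ introduced below, and $N$ is large. We write $a\lesssim b$ or $a=\tilde O(b)$ if $|a|\le(\log N)^Cb$, and use $\tilde\Theta$ for two-sided bounds. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. The norm $\|\cdot\|$ is Euclidean. On $\mathbb R^N$ we also use $\langle x,y\rangle=x^\top y/N$ and $\|x\|_N^2=\langle x,x\rangle$.

### A. Graphs and signals

**Assumption 1.** Fix $K\ge2$, $\beta\in(0,1)$ and a symmetric positive definite $\Omega\in\mathbb R^{K\times K}$ with positive entries. The nodes form communities $\mathcal C_1,\dots,\mathcal C_K$ of size $N/K$. Distinct nodes of $\mathcal C_a$ and $\mathcal C_b$ are linked independently with probability $d\,\Omega_{ab}/N$, where $d=N^\beta$.

Let $W$ be the adjacency matrix, $D$ the degree matrix, and $A=D^{-1}W$ the neighbor-averaging operator. Isolated nodes, which w.h.p. do not occur, are given a loop. Let $P\in\{0,1\}^{N\times K}$ be the membership matrix and $I_a$ the coordinate projection onto $\mathcal C_a$.

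A signal is *piecewise constant* if it lies in the range of $P$. It is *bandlimited* if it lies in the span of the eigenvectors of $A$ with the $K$ largest eigenvalues. Let $\mathcal S$ be the set of signals of either kind with $\|x_0\|_N=1$. We observe
$$x=x_0+n,\qquad x_0\in\mathcal S,\quad n\sim\mathcal N(0,\sigma^2I),$$
with $\sigma>0$ fixed. Projecting onto the appropriate $K$-dimensional subspace has expected squared error $K\sigma^2$.

### B. The two-layer decoder

For a fixed $\gamma\in[0,1)$, the two-layer GDec of [5] is
$$f_\Theta=\mathrm{ReLU}(U\Theta)\,b,\qquad U=(\gamma I+(1-\gamma)A)P. \tag{1}$$
The columns of $\Theta\in\mathbb R^{K\times F}$ are the *channels*. The first half of the entries of $b$ equal $F^{-1/2}$ and the rest equal $-F^{-1/2}$.

As in the analysis of [5], the clusters are the true communities. We normalize $A$ by rows, following the description of upsampling in [5] as a convex combination of a node's value and the average of its neighbors. The rows $u_i$ of $U$ are then probability vectors, so $U\mathbf 1=\mathbf 1$ and $\|u_i\|\le1$.

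## III. Denoising risk at a given width

We run gradient descent on $\frac12\|x-f_\Theta\|^2$ with step size $\eta/N$, where $0<\eta\le1$. The initialization is mirrored, so that the initial output is zero:
$$\Theta_{(0)}=\omega\,[\theta_1,\dots,\theta_{F/2},\theta_1,\dots,\theta_{F/2}],\qquad\theta_j\sim\mathcal N(0,I_K)\text{ i.i.d.}$$
Let $G_\theta=\mathrm{diag}(1[u_i^\top\theta>0])$ collect the *gates* of a channel, and define
$$T_\theta=\tfrac1NG_\theta UU^\top G_\theta,\qquad \hat T=\tfrac2F\textstyle\sum_{j\le F/2}T_{\theta_j},\qquad T=\mathbb E\,T_\theta .$$
These matrices lie between $0$ and $I$. The initial Jacobian $J$ satisfies $JJ^\top=N\hat T$, and $NT$ is the expected squared Jacobian of [5].

While no gate changes, the network is linear in $\Theta$, and the iterates stay within distance $\|J^+x\|$ of $\Theta_{(0)}$. This distance does not depend on $\omega$. By induction, if
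$$\omega\,\min_{i,j}|u_i^\top\theta_j|>\|J^+x\|, \tag{2}$$
then no gate ever changes, and the output after $t$ steps is exactly
$$\hat x_t=x-(I-\eta\hat T)^tx .$$
Almost surely, (2) holds for all large $\omega$. This is the lazy regime. Averaging over the noise gives the risk
$$\mathcal R_F(t)=\mathbb E_n\|\hat x_t-x_0\|^2=\|(I-\eta\hat T)^tx_0\|^2+\sigma^2\|I-(I-\eta\hat T)^t\|_{\rm F}^2. \tag{3}$$
We allow $F=\infty$, which means $\hat T=T$. Averages over channels are then read as expectations.

**Remark 1.** Lower bounds on $\mathcal R_\infty$ also apply to wide decoders with i.i.d. Gaussian initialization of any fixed scale, by the usual tangent kernel argument [17]. Fix the graph and $t$, and let $F\to\infty$. The initial output $f_{(0)}$ converges in law to a centered Gaussian vector independent of $n$. Each channel moves by $O_P(F^{-1/2})$, so a vanishing fraction of the gates change. Hence the output is $x-(I-\eta T)^t(x-f_{(0)})+o_P(1)$. By Fatou's lemma, the lower limit of its expected squared error is at least $\mathcal R_\infty(t)$.

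## IV. The price of width

### A. Optimally stopped error of the GDec

We state the main result first, and then the intermediate results that explain it.

**Theorem 1.** *Let Ass. 1 hold, and let $F=F_N$ be even and tend to infinity at any speed, or let $F=\infty$. W.h.p. over the graph and the initialization, the following hold for all $x_0\in\mathcal S$ and $\eta\in(0,1]$.*

*(a) If $\beta\ge1/2$, then*
$$\inf_t\mathcal R_F(t)=\tilde\Theta\Big(\min\Big\{1+\frac F{\sqrt d},\ \Big(\frac Nd\Big)^{\frac{K-1}{2K-1}}\Big\}\Big). \tag{4}$$

*(b) If $\beta<1/2$, the lower bound in (4) holds with $d$ in place of $N/d$.*

*(c) If $F\ge\sqrt d\,(\log N)^C$ for a large enough $C$, then for each $x_0$ and $\eta$ these lower bounds also hold for $\inf_t\|\hat x_t-x_0\|^2$, w.h.p. over the noise.*

Equation (4) describes three regimes. Up to width $\sqrt d$, the error is parametric up to logarithms. It then grows linearly with the width. Finally it saturates at the error of the infinitely wide network. For $d=\sqrt N$ the saturation level is $N^{1/6}$ with two communities, and its exponent approaches $1/4$ as $K$ grows.

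The lower bound holds for every signal in $\mathcal S$, including $x_0=\mathbf 1$. By part (c), even a stopping rule that sees both the signal and the noise cannot avoid it.

This does not contradict [5]. The bound there contains a term for the misalignment between the leading eigenvectors of the graph and of the Jacobian. That term is small relative to $\|x_0\|$. Th. 1 shows that the bias cannot be neglected on the scale of the fitted noise.

### B. Narrow and pruned decoders

Let $\mathcal L$ be the space of signals $\sum_aI_aUw_a$ with $w_a\in\mathbb R^K$, and let $Q$ be the orthogonal projection onto it. This space has dimension at most $K^2$. It contains the piecewise constant signals because $U\mathbf 1=\mathbf 1$.

**Proposition 1.** *Let Ass. 1 hold and let $x_0\in\mathcal S$ be piecewise constant.*

*(a) Fix $F$ and $\omega$. With probability at least $1-Ke^{-cF}-CF/\omega-o(1)$, the output of (1) converges to $x_0+Qn$ as $t\to\infty$.*

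*(b) Let $F_N\to\infty$, and delete every channel whose initial gates are not constant on each community. W.h.p. this removes a fraction $\tilde O(d^{-1/2})$ of the channels, and the risk (3) of the remaining network tends to $K^2\sigma^2$ as $t\to\infty$.*

The pruning rule uses only the graph and the initial weights.

## V. Inspecting the Jacobian of the decoder

Set $k=K-1$, $\epsilon=d^{-1/2}$ and $\delta_*=\min\{d,N/d\}^{-1/(2K-1)}$. Since $K\ge2$ and $\min\{d,N/d\}\le\sqrt N$,
$$\delta_*\ge d^{-1/3},\qquad\delta_*^K\ge\max\{d^{-2/3},N^{-1/3}\}. \tag{5}$$

### A. Rows and channels

Let $\Pi=\mathrm{diag}(\Omega\mathbf 1)^{-1}\Omega$, and let $\bar u_a$ be the $a$-th row of $\gamma I+(1-\gamma)\Pi$. These rows are linearly independent, because $\Pi$ has positive eigenvalues. The rows of $U$ form nearly Gaussian clouds of size $\epsilon$ around them.

**Lemma 1.** *There are deterministic matrices $S_a\in\mathbb R^{K\times k}$, with range $\mathbf 1^\perp$ and singular values in $[c,C]$, with the following property. For $i\in\mathcal C_a$ define $z_i$ by $u_i=\bar u_a+\epsilon S_az_i$, and put $\nu_a(E)=\#\{i\in\mathcal C_a:z_i\in E\}/N$. Then w.h.p.:*

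*(a) All $\|z_i\|\le R_0:=C\sqrt{\log N}$, where we take $C\ge3$.*

*(b) For $\ell\ge\delta_*$, every slab of width $\ell$ has $\nu_a$-measure at most $C\ell$. Every axis-parallel cube of side $\ell$ in $[-1,1]^k$ has measure between $c\ell^k$ and $C\ell^k$.*

*(c) $\int(1,z)(1,z)^\top d\nu_a\succeq cI$.*

*(d) Every $x_0\in\mathcal S$ equals $x_1+x_2$, where $x_1=\sum_aI_aUw_a$ with $\|w_a\|\le C$, and $\|x_2\|_N\lesssim\epsilon^2$.*

On community $a$, a channel $\theta$ acts as a half-space. Node $i\in\mathcal C_a$ is active exactly when $v^\top z_i>s$, where
$$v=\frac{S_a^\top\theta}{\|S_a^\top\theta\|},\qquad s=-\frac{\theta^\top\bar u_a}{\epsilon\|S_a^\top\theta\|}.$$
We say that $\theta$ *cuts* $a$ if $|s|\le R_0$. Otherwise its gates are constant on $\mathcal C_a$. We need three facts about channels.

**Distribution.** The Gaussian vector $(\theta^\top\bar u_a,S_a^\top\theta)$ has a well-conditioned covariance, since $\mathbf 1^\top\bar u_a=1$ and $\mathbf 1^\top S_a=0$. Let $\phi$ be its density. By polar coordinates, $(v,s)$ has density $\epsilon\,q(v,\epsilon s)$, where $q(v,x)=\int_0^\infty\phi(-xr,rv)r^k\,dr$. Thus
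$$c\le q\le C,\qquad|\partial_xq|\le C\qquad\text{for }|x|\le1. \tag{6}$$
When $k=1$, the sphere is $\{\pm1\}$ with counting measure.

**Other communities.** For $b\ne a$ write $\bar u_b-\bar u_a=S_ae_{ab}$, so that $c\le\|e_{ab}\|\le C$. If $|s|\le2R_0$ and $i\in\mathcal C_b$, then
$$\theta^\top u_i/\|S_a^\top\theta\|=v^\top e_{ab}+O(\epsilon R_0).$$
Call $v$ *generic* if $|v^\top e_{ab}|$ exceeds this error bound for all $b\ne a$. All gates on $\mathcal C_b$ then equal $1[v^\top e_{ab}>0]$. Non-generic directions form a fraction $\tilde O(\epsilon/\delta)$ of any cap of radius $\delta\le1$. There are none when $k=1$.

**Counts.** By (6) and Markov's inequality, w.h.p. a fraction $\tilde O(\epsilon)$ of the channels cut some community, and a fraction $\tilde O(\epsilon^2)$ do so with a non-generic direction. Write $\hat T=\hat T_0+\hat T_1$, where $\hat T_1$ collects the cutting channels. Then $\|\hat T_1\|\lesssim\epsilon$.

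Since the $\bar u_a$ are linearly independent, a channel has probability at least $c$ of cutting nothing and being active exactly on a given $\mathcal C_a$. Define
$$\mu_\theta(y)=U^\top G_\theta y/N,\qquad\mu_a(y)=U^\top I_ay/N,$$
so that $\langle y,T_\theta y'\rangle=\mu_\theta(y)^\top\mu_\theta(y')$. By a Chernoff bound, with probability at least $1-Ke^{-cF}$,
$$\langle y,\hat T_0y\rangle\ge c\textstyle\sum_a\|\mu_a(y)\|^2\quad\text{for all }y. \tag{7}$$
The same inequality holds for $T$. From now on we work on these events and on that of Lemma 1.

### B. Spectrum and bias

For $M\succeq0$ define the dual norm $[x]_M=\sup\{\langle x,y\rangle:\langle y,My\rangle\le1\}$. It decreases as $M$ increases, and $[x]_M^2=\langle x,M^+x\rangle$ on the range of $M$. The Cauchy–Schwarz inequality and (7) give, for $M\in\{T,\hat T\}$,
$$\Big[\sum_aI_aUw_a\Big]_M^2\le C\sum_a\|w_a\|^2,\qquad\big[\mathbb E\,G_\theta Uw(\theta)\big]_T^2\le\mathbb E\|w(\theta)\|^2. \tag{8}$$

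**Lemma 2.** *Let $\lambda_\delta=c_1\epsilon\delta^K$ for a small enough constant $c_1$. For all $\delta\in[\delta_*,1]$:*

*(a) $\langle y,Ty\rangle\ge3\lambda_\delta\|y\|_N^2$ on a subspace of dimension at least $c(\delta\log N)^{-k}-1$.*

*(b) $\mathrm{tr}[T_\theta(T+\lambda_\delta I)^{-1}]\lesssim\delta^{-k}/\epsilon$ for almost every $\theta$, and $\mathrm{tr}[T(T+\lambda_\delta I)^{-1}]\lesssim\delta^{-k}$.*

*(c) If $x=\sum_aI_aUw_a$ with $\|w_a\|\le1$ and $P^\top x=0$, then $[x]_T^2\lesssim\epsilon$.*

Thus $T$ has $\tilde\Theta(\delta^{-k})$ eigenvalues above $\lambda_\delta$. The latent dimension $K$ does not bound the rank of the Jacobian. It sets the exponent of a power-law tail $\epsilon j^{-K/(K-1)}$. The next lemma shows that every signal in $\mathcal S$ has energy along this tail.

**Lemma 3.** *Let $L=(\log N)^{C_2}$ for a large enough constant $C_2$. Let $\delta=\delta_N\ge\delta_*$ satisfy $L\le\delta^{-k}\le\epsilon F/L$. The following hold w.h.p., with hidden logarithmic factors that do not depend on $C_2$.*

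*(a) $\hat T$ has $\gtrsim\delta^{-k}$ eigenvalues that are at least $\lambda_\delta$, and $\mathrm{tr}[\hat T(\hat T+\lambda_\delta I)^{-1}]\lesssim\delta^{-k}$.*

*(b) For all $x_0\in\mathcal S$, $\eta$ and $t$,*
$$\|(I-\eta\hat T)^tx_0\|^2\lesssim\frac Nd\,\delta^K\ \text{ if }\eta t\ge\frac1{\lambda_\delta},\qquad\|(I-\eta\hat T)^tx_0\|^2\gtrsim\frac Nd\,\frac{\delta^K}L\ \text{ if }\eta t\le\frac1{\lambda_\delta}.$$

For the lower bound we construct a test vector that is orthogonal to $\mathcal L$ and responds, up to small errors, only to hyperplanes crossing a thin outer shell of one cloud. The steps created by these hyperplanes add up coherently.

**Remark 2.** Put $\tau=\eta t$ and $\rho(\lambda)=(1-\eta\lambda)^t$. The lower bounds in Th. 1(a) and (b) use only that
$$\max\{0,1-\tau\lambda\}\le\rho(\lambda)\le(1+\tau\lambda)^{-1} \tag{9}$$
on the spectrum of $\hat T$. They therefore also cover any fixed schedule of step sizes up to $1/\|JJ^\top\|$, and ridge regression on the tangent features.

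## VI. Conclusion

On block models, early stopping does not make the width of a graph decoder harmless. The optimal risk grows linearly once the width exceeds $\sqrt d$, and it saturates polynomially above the parametric rate. The channels responsible can be identified and removed before fitting.

The results are asymptotic and concern the two-layer decoder with row-normalized averaging. The finite-width law is proved for a mirrored initialization of large scale. For i.i.d. initialization we treat only the wide limit, and for $\beta<1/2$ we do not have matching bounds at all widths. These cases and deeper decoders remain open.

## Appendix A: Proofs of Th. 1 and Prop. 1

Put $m=\min\{\epsilon F,\delta_*^{-k}\}$. If $m\ge L^2$, define $\delta$ by $\delta^{-k}=m/L$. Then Lemma 3 applies. Since $N/d\ge\delta_*^{-(2K-1)}\ge m^{(2K-1)/k}$,
$$\frac Nd\,\frac{\delta^K}L\ge m. \tag{10}$$

*Lower bounds.* Any linear estimator $Mx$ has risk at least $\min\{N,\sigma^2\}/4$, as one sees by separating the cases $\|M\|\le1/2$ and $\|M\|>1/2$. This settles the case $m<L^2$.

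Let $m\ge L^2$. If $\tau\le1/\lambda_\delta$, the squared bias is $\gtrsim m$ by Lemma 3(b) and (10). If $\tau\ge1/\lambda_\delta$, then $\rho(\lambda)\le1/2$ for $\lambda\ge\lambda_\delta$. The variance is then $\gtrsim m/L$ by Lemma 3(a).

*Upper bound.* Let $\beta\ge1/2$, and suppose first that $\epsilon F<\delta_*^{-k}$. The range of $\hat T_0$ is $\mathcal L$ by (7), and each cutting channel adds at most $K$ dimensions. By Lemma 1(d),
$$\lim_{t\to\infty}\mathcal R_F(t)\le\|x_2\|^2+\sigma^2\,\mathrm{rank}\,\hat T\lesssim N/d^2+1+\epsilon F\lesssim1+\epsilon F .$$

Otherwise $m=\delta_*^{-k}=(N/d)^{k/(2K-1)}$, and we take $t=\lceil1/(\eta\lambda_\delta)\rceil$. The squared bias is $\lesssim(N/d)\delta^K=L^{K/k}m$. For $\tau\le2/\lambda_\delta$, (9) gives
$$(1-\rho(\lambda))^2\le3\lambda/(\lambda+\lambda_\delta). \tag{11}$$
So the variance is $\lesssim m/L$ by Lemma 3(a).

*Part (c).* Here $m\ge L^2$. By (11), Lemma 3(a) and Markov's inequality, w.h.p. the fitted noise has squared norm $\lesssim m/L$ simultaneously for all $\tau\le1/\lambda_\delta$. The squared bias is $\gtrsim m$ at these times, so it dominates when $C_2$ is large.

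For $\tau\ge1/\lambda_\delta$, use coordinates along the $j\gtrsim m/L$ eigenvectors with eigenvalue at least $\lambda_\delta$. For large $C_2$ we have $j\ge(\log N)^2$. The $l$-th coordinate of the error is
$$(1-\rho_l)(n_l-g_l(t)),\qquad g_l(t)=x_{0,l}\,\rho_l/(1-\rho_l),\qquad\rho_l\le1/2 .$$
Each $g_l$ is monotone in $t$, with total variation at most $|x_{0,l}|$. The path $g(t)$ therefore has length at most $N$, and it is covered by $N+1$ unit balls. The noise lies within $\sigma\sqrt j/2$ of any fixed center with probability at most $e^{-cj}$. By a union bound, w.h.p. the squared error is at least $cj$ at all these times. ∎

*Proof of Prop. 1.* By Lemma 1(c), $U^\top I_aU/N\succeq c\epsilon^2I$. Hence $\dim\mathcal L=K^2$, and (7) gives $\hat T_0\succeq c\epsilon^2Q$. Pruning removes only cutting channels and leaves a kernel with range $\mathcal L$. This proves (b).

For fixed $F$, w.h.p. no channel cuts, so $\hat T=\hat T_0$. By (8), w.h.p.
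$$\|J^+x\|=[x_0+Qn]_{\hat T}\le C+C\sqrt{d/N}\,\|Qn\|\le2C .$$
Moreover, $\min_i|u_i^\top\theta_j|\ge\min_a|\bar u_a^\top\theta_j|-o_P(1)$, and each $\bar u_a^\top\theta_j$ has a bounded density. So, apart from the failure of (7), condition (2) fails with probability at most $CF/\omega+o(1)$. When both hold, $\hat x_t\to Qx$. ∎

## Appendix B: Proof of Lemma 1

*One row.* Fix $i\in\mathcal C_a$, and let $X_b$ count its neighbors in $\mathcal C_b$. These counts are independent binomials with means $d\,\Omega_{ab}/K+O(1)$ and standard deviations $\varsigma_b$ of order $\sqrt d$. The $i$-th row of $AP$ is $X/\mathbf 1^\top X$.

Let $\xi_b=(X_b+\upsilon_b-\mathbb EX_b)/\varsigma_b$, with independent $\upsilon_b$ uniform on $[-\frac12,\frac12]$. By Bernstein's inequality, $\|\xi\|_\infty\le5\sqrt{\log N}$ except with probability $N^{-11}$. On this box, Stirling's formula shows that the density of $\xi$ is $1+\tilde O(\epsilon)$ times the standard Gaussian density. With $\pi_a$ the $a$-th row of $\Pi$, a Taylor expansion on the box gives
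$$u_i=\bar u_a+\epsilon B\xi+\tilde O(\epsilon^2),\qquad B=\frac{(1-\gamma)K}{(\Omega\mathbf 1)_a}\,(I-\pi_a\mathbf 1^\top)\,\mathrm{diag}(\epsilon\varsigma_b).$$
The matrix $B$ has range $\mathbf 1^\perp$, and its nonzero singular values lie in $[c,C]$. Factor $B=S_aO$, where $O\in\mathbb R^{k\times K}$ has orthonormal rows, and put $\zeta=O\xi$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^k$. For some $\epsilon'\lesssim\epsilon$ and every bounded measurable $\psi$,
$$\mathbb P(\|z_i-\zeta\|>\epsilon')\le N^{-10},\qquad\Big|\mathbb E\psi(\zeta)-\int\psi\varphi\Big|\le\epsilon'\int|\psi|\varphi+N^{-10}\|\psi\|_\infty. \tag{12}$$
A union bound over the nodes gives (a).

*Concentration.* Each edge affects at most two rows. In this situation Finner's inequality [18] states that $\mathbb E\prod_iY_i\le\prod_i(\mathbb EY_i^2)^{1/2}$ for nonnegative functions $Y_i$ of $z_i$. Applied to exponential moments, it yields Bernstein's inequality with the exponent halved. Hence
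$$\Big|\int\psi\,d\nu_a-\frac1K\mathbb E\psi(z_i)\Big|\lesssim\sqrt{\frac{\mathbb E\psi(z_i)^2}N}+\frac{\|\psi\|_\infty}N, \tag{13}$$
with failure probability below any prescribed power of $1/N$.

The $z_i$ take values in a deterministic set of at most $N^K$ points. Half-spaces, slabs and axis-parallel cubes have bounded VC dimension, so they induce $N^{O(1)}$ subsets of this set. Thus (13) holds simultaneously for the products of a fixed function with the indicators of all such sets.

Part (b) follows from (12) and (13), since $\delta_*/\epsilon'\to\infty$ and $\delta_*^k\ge N^{-1/3}$. For (c), an affine function with a unit coefficient vector has absolute value at least $1$ at some corner of $[-1,1]^k$. Its absolute value is at least $1/2$ on a cube of constant side at that corner, and (b) applies.

*Signals.* Piecewise constant signals satisfy (d) with $x_2=0$. For bandlimited signals, let $\bar A=(K/N)P\Pi P^\top$ and $E=A-\bar A$. The matrix Bernstein inequality [19] gives $\|W-\mathbb EW\|\lesssim\sqrt d$ w.h.p., and all degrees are $1+\tilde O(\epsilon)$ times their means. Hence $\|E\|\lesssim\epsilon$.

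By Weyl's inequality for $D^{-1/2}WD^{-1/2}$, the $K$ largest eigenvalues of $A$ are at least $c$. Since $D$ is well conditioned, a bandlimited $x_0$ equals $A^2x'$ with $\|x'\|_N\le C$. Therefore
$$x_0=A\bar Ax'+\bar AEx'+E^2x' .$$
The range of $\bar A$ is that of $P$, and $AP=(U-\gamma P)/(1-\gamma)$. So the first two terms form $x_1$, and the last is $x_2$. ∎

## Appendix C: Proof of Lemma 2

*Part (a).* Let $y$ be supported on $\mathcal C_a$ with $\sum_iy_i=0$. We have $\mathbf 1^\top\mu_\theta(y)=N^{-1}\sum_iy_i1[v^\top z_i>s]$, which vanishes for $|s|>R_0$. By (6),
$$\langle y,Ty\rangle\ge\frac{c\epsilon}{N^2}\iint\Big(\sum_iy_i1[v^\top z_i>s]\Big)^2ds\,dv=-\frac{c'\epsilon}{N^2}\sum_{i,j}y_iy_j\|z_i-z_j\| .$$
We have $\|z\|=\pi^{-1/2}\int_0^\infty(1-e^{-\|z\|^2/r^2})\,dr$, and each matrix $\Gamma_r=(e^{-\|z_i-z_j\|^2/r^2})_{ij}$ is positive semidefinite. Consequently,
$$\langle y,Ty\rangle\ge c\epsilon N^{-2}\int_\delta^{2\delta}y^\top\Gamma_ry\,dr .$$
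Choose at least $c(\delta\log N)^{-k}$ cubes of side $\delta$ in $[-1,1]^k$, at mutual distance at least $\delta\log N$. Let $y$ be constant on each cube and zero elsewhere. For $r\in[\delta,2\delta]$, the entries of $\Gamma_r$ are at least $e^{-k}$ within a cube and at most $e^{-(\log N)^2/4}$ between cubes. By Lemma 1(b),
$$N^{-2}y^\top\Gamma_ry\ge\big(c\delta^k-e^{-(\log N)^2/4}\big)\|y\|_N^2 .$$
Thus $\langle y,Ty\rangle\ge c\epsilon\delta^K\|y\|_N^2$. The zero-sum condition costs one dimension.

*Part (b).* Write $[\cdot]$ for $[\cdot]_{T+\lambda_\delta I}$. The first trace is the sum of $[G_\theta Uw]^2$ over the coordinate vectors $w$ of $\mathbb R^K$. It suffices to bound $[I_aG_\theta Uw]^2$ for each $a$. If $\theta$ does not cut $a$, this is at most $C$ by (8).

Suppose that $\theta$ cuts $a$ with parameters $(v,s)$. Let $\mathcal E$ be the event that an independent channel $\theta'$ has $\|v'-v\|\le\delta$, $|s'-s|\le\delta$ and $v'$ generic. By (5) and (6), $\mathbb P(\mathcal E)\ge c\epsilon\delta^k$. With $\bar x=\mathbb E[G_{\theta'}Uw\mid\mathcal E]$, decompose
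$$I_aG_\theta Uw=I_a(G_\theta Uw-\bar x)+\bar x-\textstyle\sum_{b\ne a}I_b\bar x .$$

- The first term has entries bounded by one and is supported on the slab $|v^\top z_i-s|\le\delta(R_0+1)$. By Lemma 1(b), its squared dual norm is $\lesssim\delta/\lambda_\delta\lesssim\delta^{-k}/\epsilon$.
- By (8), $[\bar x]^2\le1/\mathbb P(\mathcal E)\le C\delta^{-k}/\epsilon$.
- By genericity, $I_b\bar x$ equals $I_bUw$ times a number in $[0,1]$. Its dual norm is at most $C$.

This proves the first bound. Averaging over $\theta$ gives the second, since cutting has probability $\tilde O(\epsilon)$.

*Part (c).* It suffices to treat $x=I_aUw$. On $\mathcal C_a$ we have $x_i=w^\top\bar u_a+\epsilon w^\top S_az_i$, and the zero mean forces $|w^\top\bar u_a|\lesssim\epsilon$. Let $\Sigma=\int_{\rm generic}vv^\top dv$, so that $\Sigma\succeq cI$. The gates depend on $\theta$ only through $(v,s)$, so we can define
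$$x'=\epsilon\int_{\rm generic}\int_{-R_0}^{R_0}(w^\top S_a\Sigma^{-1}v)\,G_{v,s}U\mathbf 1\,ds\,dv .$$
By (6), $x'=\mathbb E\,G_\theta Uw(\theta)$ for a bounded $w(\theta)$ supported on an event of probability $\tilde O(\epsilon)$. Hence $[x']_T^2\lesssim\epsilon$ by (8).

The integral of the gate over $s$ equals $v^\top z_i+R_0$ on $\mathcal C_a$, and it is constant on each other community. So $x-x'$ is piecewise constant with entries $\tilde O(\epsilon)$. By (8), $[x-x']_T^2\lesssim\epsilon^2$. ∎

## Appendix D: Proof of Lemma 3

*Comparing the kernels.* We use the matrix Chernoff bound [19]: if $Y_1,\dots,Y_l$ are independent $N\times N$ matrices with $0\preceq Y_j\preceq BI$ and mean $I$, their average is $\succeq I/2$ except with probability $Ne^{-l/(8B)}$. Take
$$Y_j=(T+\lambda_\delta I)^{-1/2}(T_{\theta_j}+\lambda_\delta I)(T+\lambda_\delta I)^{-1/2}.$$
Lemma 2(b) allows $B\lesssim\delta^{-k}/\epsilon\le F/L$. So w.h.p.
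$$\hat T+\lambda_\delta I\succeq\tfrac12(T+\lambda_\delta I). \tag{14}$$
Together with Lemma 2(a), this gives the eigenvalue count. It also bounds the trace in part (a) by $2\,\mathrm{tr}[\hat T(T+\lambda_\delta I)^{-1}]$, which is $\tilde O(\delta^{-k})$ w.h.p. by Lemma 2(b) and Markov's inequality. Part (a) follows.

*Decomposing the signal.* Put $p=\delta^K/L$. By (5), $p$ exceeds both $\epsilon^2$ and $N^{-1/2}$ by a power of $N$. The term $x_2$ of Lemma 1(d) is therefore negligible compared with $\epsilon\sqrt p$, and it suffices to prove (b) for $x_1$. Note that $\|x_1\|_N\to1$.

By (7), $\langle y,\hat T_0y\rangle\ge c\|y\|_N^2$ for piecewise constant $y$. Hence there is a piecewise constant $\alpha_0$ with $\|\alpha_0\|_N\le C$ and $P^\top(x_1-\hat T_0\alpha_0)=0$. The vector $x_1-\hat T_0\alpha_0$ lies in $\mathcal L$ and has bounded coefficients, so Lemma 2(c) applies to it. Also $[\hat T_1\alpha_0]_{\hat T}^2\le\langle\alpha_0,\hat T_1\alpha_0\rangle\lesssim\epsilon$. Using (14), we obtain
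$$x_1=\hat T\alpha_0+e,\qquad[e]_{\hat T+\lambda_\delta I}^2\lesssim\epsilon .$$

Let $\tilde\rho(\lambda)=(1-\rho(\lambda))/\lambda$, with $\tilde\rho(0)=\tau$. By (9), it lies between $0$ and $\min\{\tau,1/\lambda\}$. Define $r=\rho(\hat T)x_1$ and $\alpha=\tilde\rho(\hat T)x_1$, so that $\hat T\alpha=x_1-r$. The spectral theorem gives
$$\|r\|_N\lesssim\tau^{-1}+\sqrt{\epsilon(\tau^{-1}+\lambda_\delta)},\qquad\|\alpha\|_N\lesssim1+\sqrt{\epsilon(\tau+\lambda_\delta\tau^2)} .$$
The first inequality proves the upper bound in (b). From now on let $\tau\le1/\lambda_\delta$. The second inequality then gives
$$\sqrt p\,\|\alpha\|_N\lesssim L^{-1/2}. \tag{15}$$
We must show that $\|r\|_N\gtrsim\epsilon\sqrt p$, and we may assume $\|r\|_N\le1/4$.

*Choosing a community.* By (7) and (8),
$$\textstyle\sum_b\|\mu_b(\alpha)\|^2\le C\langle\alpha,\hat T\alpha\rangle\le C[x_1]_{\hat T}^2\le C .$$
Since $\tilde\rho\ge0$ and $\hat T\preceq I$,
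$$\textstyle\sum_bw_b^\top\mu_b(\alpha)=\langle\alpha,x_1\rangle\ge\langle\hat T\alpha,x_1\rangle=\langle x_1-r,x_1\rangle\ge\frac12 .$$
So $\|\mu_a(\alpha)\|\ge c$ for some $a$. The vector $\mu_a(\alpha)$ lies within $C\epsilon R_0\|\alpha\|_N=o(1)$ of the line spanned by $\bar u_a$. Therefore
$$|\bar u_a^\top\mu_a(\alpha)|\ge c,\qquad\|\mu_b(\alpha)\|\le C\ \text{ for all }b. \tag{16}$$
The random events used below do not depend on $x_0$, $\eta$ or $t$. We impose them for all $K$ communities.

*A function that detects only outer hyperplanes.* Let $R=\sqrt{2\log(1/p)}$, so that $1\le R\le\sqrt{\log N}$. Fix a smooth nonzero $\chi:\mathbb R\to[0,1]$ supported in $[0,1]$. Let $h$ be the odd function with $h(s)=\chi(R(s-R))$ for $s\ge0$. Put $\Psi(x)=-h'(\sqrt x)$ and
$$g(z)=(-\pi)^{1-k}\int_{\mathbb R^{k-1}}\Psi^{(k-1)}(\|z\|^2+\|w\|^2)\,dw,$$
which means $g=-h'$ when $k=1$. The function $g$ is radial, is supported in $\|z\|\le R+1/R$, and satisfies $|g|+\|\nabla g\|\lesssim1$.

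For smooth $f$ vanishing at large arguments, $\int_{\mathbb R^2}f'(x+\|w\|^2)\,dw=-\pi f(x)$. Applying this $k-1$ times shows that the integral of $g$ over the hyperplane $v^\top z=s$ is $\Psi(s^2)=-h'(s)$. Hence
$$\int_{v^\top z>s}g(z)\,dz=h(s)\qquad\text{for all unit }v\text{ and all }s. \tag{17}$$

*The test vector.* Let $\psi=Kg/\varphi$. Put $\tilde y_i=\psi(z_i)$ on $\mathcal C_a$, and $\tilde y_i=0$ elsewhere. Within distance $\epsilon'$ of the ball $\|z\|\le R+1/R$, we have $\varphi\ge cp$ and $|\psi|+\|\nabla\psi\|\lesssim1/\varphi$. In this region $\varphi$ varies by a factor of at most two over distances $\epsilon'$.

It follows from (12) that $\mathbb E|\psi(z_i)|\lesssim1$ and $\mathbb E|\psi(z_i)-\psi(\zeta)|\lesssim\epsilon$. The slab $|v^\top\zeta-s|\le\epsilon'$ contributes $\tilde O(\epsilon)$ to $\mathbb E|\psi(\zeta)|$. So (12) and (17) give
$$\mathbb E\,\psi(z_i)1[v^\top z_i>s]=Kh(s)+\tilde O(\epsilon).$$
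Both $\|\psi\|_\infty$ and $\mathbb E\psi(z_i)^2$ are $\tilde O(1/p)$, and $\epsilon+(Np)^{-1/2}\le2\sqrt p$. By (13), w.h.p. and for all $(v,s)$,
$$\frac1N\sum_i\tilde y_i1[v^\top z_i>s]=h(s)+\tilde O(\sqrt p),\qquad\frac1N\sum_i|\tilde y_i|\lesssim1. \tag{18}$$
In the same way, (12) and (13) give $\nu_a(\|z\|\ge R)\lesssim p$.

Taking $s<-R_0$ in (18) gives $N^{-1}\sum_i\tilde y_i=\tilde O(\sqrt p)$. Integrating (18) over $|s|\le R_0$ and using that $h$ is odd then gives $N^{-1}\sum_i\tilde y_iz_i=\tilde O(\sqrt p)$.

Let $y$ be $\tilde y$ minus its least-squares fit by an affine function of $z_i$ on $\mathcal C_a$. By Lemma 1(a) and (c), each entry changes by $\tilde O(\sqrt p)$, so (18) also holds for $y$. Since $u_i=\bar u_a+\tilde O(\epsilon)$ is affine in $z_i$, we conclude that
$$U^\top y=0,\qquad\|y\|_N^2\lesssim1/p,\qquad\mu_\theta(y)=h(s)\,\bar u_a+\tilde O(\sqrt p). \tag{19}$$

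*Testing the bias.* The vector $y$ is supported on $\mathcal C_a$ and $U^\top y=0$, so $y$ is orthogonal to $x_1$. Thus
$$-\langle y,r\rangle=\langle y,\hat T\alpha\rangle=\frac2F\sum_j\mu_{\theta_j}(y)^\top\mu_{\theta_j}(\alpha).$$
Channels that do not cut $a$ have $\mu_\theta(y)=0$. The others form a fraction $\tilde O(\epsilon)$, and $\|\mu_\theta(\alpha)\|\le\|\alpha\|_N$ for each of them. We make three changes to the sum. Each alters it by $\tilde O(\epsilon\sqrt p\,\|\alpha\|_N)$, which is $\tilde O(\epsilon/\sqrt L)$ by (15).

1. Replace $\mu_\theta(y)$ by $h(s)\bar u_a$, using (19).
2. Drop the non-generic channels, which form a fraction $\tilde O(\epsilon^2)$.
3. In the remaining terms with $h(s)\ne0$, replace $\mu_\theta(\alpha)$ by $\sum_b\iota_b\,\mu_b(\alpha)$. Here $\iota_a=1[s<0]$, and $\iota_b=1[v^\top e_{ab}>0]$ for $b\ne a$.

To justify the third change, note that $h(s)\neq0$ implies $|s|\ge R$. The true gates then differ from the values $\iota_b$ only at nodes of $\mathcal C_a$ with $\|z_i\|\ge R$. By Cauchy–Schwarz, these nodes contribute $\tilde O(\sqrt p\,\|\alpha\|_N)$ to $\mu_\theta(\alpha)$.

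We arrive at
$$-\langle y,r\rangle=\sum_b\kappa_b\,\bar u_a^\top\mu_b(\alpha)+\tilde O(\epsilon/\sqrt L), \tag{20}$$
where $\kappa_b$ is the average over the channels of $h(s)\,\iota_b\,1[v\text{ generic}]$.

Since $h\le0$ on the negative axis, (6) gives $\mathbb E\kappa_a\le-c\epsilon/R$. For $b\ne a$, the factor $\iota_b$ does not depend on $s$. The oddness of $h$ and the derivative bound in (6) then give $|\mathbb E\kappa_b|\lesssim\epsilon^2$.

Every $\kappa_b$ has variance at most $C\epsilon/F\le C\epsilon^2/L^2$. By Chebyshev's inequality, w.h.p. all of them are within $\epsilon/\sqrt L$ of their means. Combining this with (16) and (20), for large $C_2$,
$$|\langle y,r\rangle|\ge c\epsilon/R-\tilde O(\epsilon/\sqrt L)\gtrsim\epsilon .$$
Finally, (19) gives $\|r\|_N\ge|\langle y,r\rangle|/\|y\|_N\gtrsim\epsilon\sqrt p$, which is the lower bound in (b). ∎
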